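# Multicalibration as the Limit of Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak agnostic learner for a class $\mathcal H$ can be boosted to a predictor that is multicalibrated with respect to $\mathcal H$. We ask whether another algorithm could extract more accuracy from the learnability of $\mathcal H$, and show that in general none can. Fix a loss function, and fix the joint distribution of the label and finitely many unknown functions in $\mathcal H$. Under the Learning with Errors assumption, three quantities coincide: the loss of the worst multicalibrated predictor, the best bound given by a convex surrogate, and the best loss that polynomial-time algorithms can guarantee for every learnable $\mathcal H$. The lower bound is not restricted to black-box algorithms. It holds for a single class that is agnostically learnable in polynomial time under every distribution. As a consequence we obtain an exact converse to the omniprediction theorem. We also show, unconditionally, that the weak learning condition of Globus-Harris, Harrison, Kearns, Roth and Sorrell is necessary for any black-box booster to reach Bayes optimality.

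## 1 Introduction

Globus-Harris et al. [GHK+23] showed that multicalibration is a form of boosting. They also determined when it succeeds completely: multicalibration with respect to $\mathcal H$ forces Bayes optimality exactly when $\mathcal H$ satisfies a weak learning condition on every restriction of the data. This leaves two questions. How accurate must a multicalibrated predictor be when the condition fails? And is the remaining error a defect of multicalibration, or a limit on what follows from being able to learn $\mathcal H$? We answer both.

**Multicalibration.** A multicalibrated predictor [HKRR18] is calibrated, and on each of its level sets no function in $\mathcal H$ is correlated with the label. It can still be very inaccurate. If the label is the product of two independent random signs $h_1(x)$ and $h_2(x)$, then a constant predictor is multicalibrated with respect to both. This example says nothing about other algorithms. If $\mathcal H$ has polynomial size, for instance, one can simply try all pairs.

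**Limits of boosting.** A booster may reweight the data, relabel it, and combine the resulting hypotheses in any way. More generally, an algorithm may read the code of the weak learner, or discard it and exploit the structure of $\mathcal H$ directly. To rule out all of this, we need a class for which *every* noticeable correlation, under *every* distribution, can be found efficiently, while functions of a few of its members remain unpredictable.

### 1.1 Our Results

We describe a prediction problem by its *profile* $\mu$, the joint distribution of $(h_1(x),\dots,h_r(x),y)$ for some unknown $h_1,\dots,h_r\in\mathcal H$. For a loss $\ell$, let $V_\ell(\mu)$ be the largest loss that a multicalibrated predictor can have on a distribution with this profile. Formal definitions are in Sections 2 and 3.

**Theorem 1.1.** *Fix a finite label set, a loss $\ell$, a profile $\mu$, and $\varepsilon>0$.*

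1. *$V_\ell(\mu)$ is the infimum of the expected values under $\mu$ of the convex surrogates for $\ell$.*
2. *For every efficiently learnable class $\mathcal H$, level set boosting runs in polynomial time and has expected loss at most $V_\ell(\mu)+\varepsilon$ on every distribution with profile $\mu$ relative to $\mathcal H$.*
3. *Assume LWE. There is an efficiently learnable class $\mathcal H^\star$ of polynomial-size circuits, independent of the label set and of $\ell,\mu,\varepsilon$, with the following property. For every polynomial-time algorithm and infinitely many $n$, some distribution on $n$-bit examples has profile $\mu$ relative to $\mathcal H^\star$ and makes the algorithm's expected loss at least $V_\ell(\mu)-\varepsilon$.*

Part 3 is the main result. It turns every inaccurate multicalibrated predictor into a lower bound of the same value against all efficient algorithms, including those designed for $\mu$, $\ell$ and $\mathcal H^\star$. So one booster is optimal for all profiles and all losses at once.

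Sections 3 and 4 prove parts 1 and 2. Section 5 treats regression with independent label noise, where more can be guaranteed, and shows that multicalibration is again optimal among black-box algorithms. Section 6 constructs and learns $\mathcal H^\star$, and Section 7 proves part 3. Section 8 derives a converse to omniprediction, and shows that the optimal classification error is exactly half the optimal hinge loss.

The theorem concerns what follows from learnability alone. The class $\mathcal H^\star$ is artificial, its learner is improper, and particular natural classes can allow more.

### 1.2 Additional Related Work

Boosting by correlation tests on the cells of a partition goes back to Kalai and Servedio [KS05] and Kalai [Kal04, Kal07]. Gopalan et al. [GKR+22] proved that multicalibrated predictors are omnipredictors for convex Lipschitz losses. Our upper bound is essentially their argument. They also showed that multicalibration need not compete with thresholds of $\mathcal H$ or under nonconvex losses. Those examples limit multicalibration, whereas we limit all efficient algorithms. Later work relates multicalibration, multiaccuracy and agnostic learning to one another [GKR23, CGKR25, CGK+26].

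Barriers for black-box boosting are known for random classification noise [KS05] and Massart noise [DIK+21]. Bressan et al. [BBC+26] characterize which guarantees on false positives and false negatives can be boosted. Ben-David et al. [BLSS12] show that the hinge loss is essentially optimal among convex surrogates. We know of no published result that gives the exact limit for every profile and loss. The form of Theorem 1.1 is modelled on Raghavendra's conversion of integrality gaps into hardness results [Rag08].

We use lockable obfuscation, and the device of locking a homomorphic decryption circuit, both due to [GKW17, WZ17]. Our code concatenates Reed–Solomon codes with a random inner code, which plays the role of an extractor code [TZ04]. There are two new ingredients. We use the multicalibration equations to encode the locks in the hypotheses while keeping them independent of the labels. We also arrange the locks in an acyclic system that can be decoded under arbitrary distributions.

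## 2 Preliminaries

A class $\mathcal H=(\mathcal H_n)$ consists of functions $h:\{0,1\}^n\to[-1,1]$. We use the usual notion of distribution-free weak agnostic learning.

**Definition 2.1 (Efficiently learnable).** $\mathcal H$ is *efficiently learnable* if there are a polynomial $q$ and an algorithm running in time $\mathrm{poly}(n/\varepsilon)$ with the following guarantee. Given samples from any distribution on pairs $(x,t)\in\{0,1\}^n\times[-1,1]$ such that $|\mathbb E[t\,h(x)]|\ge\varepsilon$ for some $h\in\mathcal H_n$, it outputs with probability at least $2/3$ a circuit $g:\{0,1\}^n\to[-1,1]$ with $\mathbb E[t\,g(x)]\ge 1/q(n/\varepsilon)$.

The success probability can be amplified by repetition and validation.

Labels lie in a fixed finite set $\mathcal Y$. A loss assigns a value $\ell(a,b)\in[0,1]$ to each action $a$ and label $b$. For $p\in\Delta\mathcal Y$, let
$$L(p)=\min_a\sum_b p_b\,\ell(a,b),$$
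and let $\mathrm{BR}(p)$ be a minimizer. We assume that $\ell$ and $\mathrm{BR}$ are computable in polynomial time, as they are for squared loss and classification error. The function $L$ is Lipschitz. For a distribution $\nu$ on labelled points, $L(\nu)$ means $L$ of its label marginal.

**Definition 2.2 (Multicalibration).** A predictor $f:\{0,1\}^n\to\Delta\mathcal Y$ is *$\alpha$-multicalibrated* if for all $h\in\mathcal H_n\cup\{1\}$ and $b\in\mathcal Y$,
$$\sum_{p}\Big|\mathbb E\big[\mathbf 1[f(x)=p]\;h(x)\,(\mathbf 1[y=b]-p_b)\big]\Big|\le\alpha .$$
The loss of $f$ is $\mathbb E[\ell(\mathrm{BR}(f(x)),y)]$.

For binary labels this is the $\ell_1$ variant of the definition in [GHK+23].

**Definition 2.3 (Profile).** A *profile* is a finitely supported distribution $\mu$ on pairs $(z,y)\in([-1,1]\cap\mathbb Q)^r\times\mathcal Y$. A distribution $\mathcal D$ *has profile $\mu$ relative to $\mathcal H$* if $(\mathbf h(x),y)\sim\mu$ for some $\mathbf h=(h_1,\dots,h_r)\in\mathcal H_n^r$.

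Algorithms receive samples from $\mathcal D$ and are not told $\mathbf h$. Their running time includes the time to evaluate their predictions.

## 3 A Characterization of Worst-Case Multicalibrated Loss

**Definition 3.1.** A distribution $\nu$ on pairs $(z,y)$ is *balanced* if $\mathbb E_\nu[z\mid y=b]$ is the same for all labels $b$ of positive probability. Define
$$V_\ell(\mu)=\sup\Big\{\sum_k\lambda_kL(\nu_k)\ :\ \mu=\sum_k\lambda_k\nu_k\text{ is a finite mixture of balanced distributions}\Big\}.$$

The level sets of an exactly multicalibrated predictor give such a mixture, and its loss is $\sum_k\lambda_kL(\nu_k)$. Conversely, given a mixture, take features $x=(k,z)$ and predict the label marginal of $\nu_k$. This predictor is exactly multicalibrated with respect to the coordinates of $z$. So $V_\ell(\mu)$ is the loss of the worst multicalibrated predictor.

**Definition 3.2.** A *convex surrogate* for $\ell$ is a family $(\Phi_b)_{b\in\mathcal Y}$ of convex Lipschitz functions on $[-1,1]^r$ such that
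$$\sum_b p_b\,\Phi_b(z)\ge L(p)\qquad\text{for all }p\text{ and }z. \tag{1}$$

For example, (1) holds if some rule $g$ satisfies $\Phi_b(z)\ge\ell(g(z),b)$ for all $z$ and $b$.

**Theorem 3.3.** *$V_\ell(\mu)=\inf_\Phi\mathbb E_\mu[\Phi_y(z)]$, where $\Phi$ ranges over the convex surrogates for $\ell$.*

We first isolate a standard concavification argument (compare [KG11]).

**Lemma 3.4.** *Let $\Gamma$ be a compact set of distributions on a finite set $Z\times\mathcal Y$, and let $\mu\in\operatorname{conv}\Gamma$. Let $V$ be the supremum of $\sum_k\lambda_kL(\nu_k)$ over representations of $\mu$ as a mixture of members of $\Gamma$. For every $\varepsilon>0$ there is $\phi:Z\times\mathcal Y\to\mathbb R$ with $\mathbb E_\nu\phi>L(\nu)$ for all $\nu\in\Gamma$ and $\mathbb E_\mu\phi<V+\varepsilon$.*

*Proof.* The convex hull of $\{(\nu,t):\nu\in\Gamma,\ 0\le t\le L(\nu)\}$ is compact. It contains $(\mu,0)$ but not $(\mu,V+\varepsilon)$. A hyperplane strictly separating it from the latter point is therefore the graph of an affine function of $\nu$, lying above the hull. Write this function as $\mathbb E_\nu\phi$. ∎

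*Proof of Theorem 3.3.* Let $\nu$ be balanced, with mean $\bar z$ and label marginal $p$. By Jensen's inequality,
$$\mathbb E_\nu\Phi_y(z)\ge\sum_bp_b\Phi_b(\bar z)\ge L(\nu).$$
Averaging over a mixture gives $\mathbb E_\mu\Phi_y(z)\ge V_\ell(\mu)$.

For the converse, let $Z$ consist of the points $z$ occurring in $\mu$ and the vertices of the cube. Let $\Gamma$ be the set of balanced distributions on $Z\times\mathcal Y$. It contains all point masses. It is compact, being defined by the equations $\operatorname{Cov}_\nu(z_i,\mathbf 1[y=b])=0$. Take $\phi$ from Lemma 3.4 and set
$$\Phi_b(z)=\min\{\mathbb E_{z'\sim\pi}\,\phi(z',b):\ \pi\in\Delta Z\text{ has mean }z\}.$$
This function is convex and piecewise linear, and it is at most $\phi(\cdot,b)$ on $Z$. Hence $\mathbb E_\mu\Phi_y(z)<V_\ell(\mu)+\varepsilon$.

To check (1), fix $p$ and $z$. Draw $b\sim p$, and then draw $z'$ from the minimizer defining $\Phi_b(z)$. The resulting distribution $\nu$ is balanced, so $\sum_bp_b\Phi_b(z)=\mathbb E_\nu\phi>L(p)$. ∎

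## 4 An Algorithm (For Every Profile and Every Loss)

The algorithm is the familiar level set boosting procedure [HKRR18, GKR+22, GHK+23]. We recall its analysis.

**Lemma 4.1.** *If $\mathcal H$ is efficiently learnable, then an $\alpha$-multicalibrated predictor can be learned with probability $1-\alpha$ in time $\mathrm{poly}(n/\alpha)$.*

*Proof.* Put $\gamma=\min\{\alpha/4,\,1/q(4n/\alpha)\}$. Maintain a predictor $f$ whose coordinates are multiples of $1/m$, where $m$ is a sufficiently large multiple of $|\mathcal Y|/(\alpha\gamma^2)$. Let $\delta_b$ be the point mass at $b$. Repeat the following steps.

1. On each level set $p$, and for each label $b$, run the learner with accuracy $\alpha/4$ and target $\mathbf 1[y=b]-p_b$. Call $p$ *improvable* if, for some $b$, the returned function or one of the constants $\pm1$ has correlation at least $\gamma$ with the target. Call that function $g$.
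2. If the improvable level sets have total mass at most $\alpha/2$, stop.
3. On each improvable level set, replace $p$ by $p+\gamma g(x)\delta_b$, project onto $\Delta\mathcal Y$, and round.

Before rounding, step 3 decreases $\mathbb E\|f(x)-\delta_y\|_2^2$ by at least $\alpha\gamma^2/2$. Rounding costs at most half of this, so there are $O(1/(\alpha\gamma^2))$ rounds. At termination the multicalibration error is at most $\alpha/4+\alpha/2$.

To run the procedure from samples, skip level sets of mass below $\alpha/(8(m+1)^{|\mathcal Y|})$, estimate correlations to within $\gamma/10$, and estimate masses to small relative error. This changes only the constants. ∎

**Lemma 4.2.** *For every convex surrogate $\Phi$ there is a constant $C$ such that, on every distribution and for every $\mathbf h\in\mathcal H_n^r$, an $\alpha$-multicalibrated predictor has loss at most $\mathbb E[\Phi_y(\mathbf h(x))]+C\alpha$.*

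*Proof.* Write $z=\mathbf h(x)$ and $\bar z_p=\mathbb E[z\mid f=p]$. Let $t_{p,b}$ be an affine minorant of $\Phi_b$ that touches it at $\bar z_p$. Since $\Phi_b$ is Lipschitz, the coefficients of $t_{p,b}$ can be bounded in terms of $\Phi$ alone. Applying Definition 2.2 to $1,h_1,\dots,h_r$ gives
$$\begin{aligned}\mathbb E\,\Phi_y(z)&\ge\sum_{p,b}\mathbb E\big[\mathbf 1[f=p]\,\mathbf 1[y=b]\,t_{p,b}(z)\big]\\&\ge\sum_p\Pr[f=p]\sum_bp_b\,\Phi_b(\bar z_p)-O(\alpha)\ \ge\ \mathbb E\,L(f(x))-O(\alpha).\end{aligned}$$
By calibration, the loss of $f$ is at most $\mathbb E\,L(f(x))+|\mathcal Y|\alpha$. ∎

These lemmas and Theorem 3.3 prove parts 1 and 2 of Theorem 1.1.

**Remark 4.3.** Lemma 4.2 uses only that the output is multicalibrated, so for binary labels it also applies to the LSBoost algorithm of [GHK+23]. Taking $\Phi$ to be absolute or squared loss shows that an efficiently learnable class also has strong agnostic classification and regression algorithms. In particular, $\mathcal H^\star$ will have them.

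## 5 When Any Black-Box Booster Achieves Accuracy

We first prove an unconditional lower bound in an oracle model. It motivates the main construction, and it covers an additional promise about the noise.

Call a distribution with profile $\mu$ *well specified* if the law of $y$ given $x$ depends only on $\mathbf h(x)$. Call $\nu$ a *reweighting* of $\mu$ if it is obtained by changing only the marginal of $z$, within its support. Define $V^\circ_\ell(\mu)$ as in Definition 3.1, allowing only balanced reweightings.

A *black-box* algorithm accesses $\mathcal H$ only through a learner. It may call the learner on any list of labelled points and evaluate the returned functions anywhere. The learner is an oracle with the sample complexity and correlation guarantee of Definition 2.1.

**Theorem 5.1.** *Fix $\ell$, $\mu$ and $\varepsilon>0$.*

1. *For sufficiently small $\alpha$, every $\alpha$-multicalibrated predictor on a well-specified distribution with profile $\mu$ has loss at most $V^\circ_\ell(\mu)+\varepsilon$.*
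2. *For every black-box algorithm using $2^{o(n)}$ examples and calls, and all large $n$, there are a class of $r$ functions, a learner for it, and a well-specified distribution with profile $\mu$ on which the algorithm's expected loss is at least $V^\circ_\ell(\mu)-\varepsilon$.*

*Proof.* For part 1, note that conditioning on $z$ writes $\mu$ as a mixture of balanced reweightings. Apply Lemma 3.4 to the balanced reweightings, with $\varepsilon/2$ in place of $\varepsilon$. Let $\beta(\nu)=\sum_{i,b}|\operatorname{Cov}_\nu(z_i,\mathbf 1[y=b])|$. The reweightings with $L(\nu)\ge\mathbb E_\nu\phi$ form a compact set on which $\beta>0$. Hence there is a constant $C$ such that every reweighting satisfies
$$L(\nu)\le\mathbb E_\nu\phi+C\beta(\nu).$$
The profiles of the predictor's level sets are reweightings, and their average $\beta$ is $O(\alpha)$. Averaging this inequality and using calibration bounds the loss by $\mathbb E_\mu\phi+O(\alpha)$.

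For part 2, fix a mixture $\sum_k\lambda_k\nu_k$ of balanced reweightings with value at least $V_\ell^\circ(\mu)-\varepsilon/2$. Let $\bar z_k$ be the mean of $z$ under $\nu_k$. Write $x=(k,u)$, and draw $\mathbf h(k,u)$ from the $z$-marginal of $\nu_k$, independently for all $x$. Put $\bar{\mathbf h}(k,u)=\bar z_k$. To generate an example, draw $k\sim\lambda$, a uniform $u$, and $y\sim\mu(\cdot\mid z=\mathbf h(x))$.

With probability $1-o(1)$, changing the marginal of $x$ by $2^{-\Omega(n)}$ in total variation makes the profile exactly $\mu$. This affects the expected loss by $o(1)$, so we analyze the unchanged distribution.

Given a list $(x_j,t_j)_{j\le m}$, the learner forms $F(x)=\frac1m\sum_{j:x_j=x}t_j$. It raises an *alarm* if
$$|\langle F,h_i-\bar h_i\rangle|>n\|F\|_2\quad\text{for some }i.$$
Its candidates are the point indicators, the functions $\bar h_i$, and, only if there is an alarm, the functions $h_i$. It returns the best correlated candidate, with the appropriate sign.

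This is a valid learner. Suppose $|\langle F,h_i\rangle|\ge\eta$ and there is no alarm. Then either $\bar h_i$ has absolute correlation at least $\eta/2$, or $\|F\|_\infty\ge\|F\|_2^2\ge\eta^2/(4n^2)$. There are $2^{O(n)}$ candidates, so polynomially many examples suffice for generalization.

Now run the algorithm with the alarm disabled. With probability $1-o(1)$, its training points and the test point are distinct. Condition on the training examples and the algorithm's coins, which together determine all its calls. The values $\mathbf h(x)$ remain independent. They still have means $\bar{\mathbf h}(x)$, even at training points, because each $\nu_k$ is balanced. By Hoeffding's inequality, each call would raise an alarm with probability at most $2re^{-n^2/2}$.

So the real run agrees with this one with probability $1-o(1)$. In this run, given everything the algorithm sees, a fresh test label has the label marginal of $\nu_k$. The expected loss is thus at least $\sum_k\lambda_kL(\nu_k)-o(1)$, and some fixed $\mathbf h$ attains this bound. ∎

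**Corollary 5.2.** *For binary labels and squared loss, let $f^*(z)=\mathbb E_\mu[y\mid z]$. Black-box algorithms using $2^{o(n)}$ examples and calls can come arbitrarily close to Bayes optimality on all well-specified distributions with profile $\mu$ if and only if the following holds. On every reweighting where $f^*$ is not constant, an affine function of some coordinate $z_i$ has smaller squared error than the best constant.*

*Proof.* The gap between $V^\circ_\ell(\mu)$ and the Bayes error is the supremum of $\sum_k\lambda_k\operatorname{Var}_{\nu_k}(f^*)$. Any balanced reweighting can appear in the mixture with small positive weight, since the remainder can be split according to $z$. So the gap is zero exactly when $f^*$ is constant on every balanced reweighting. Finally, a reweighting is unbalanced exactly when an affine function of some $z_i$ beats the best constant. ∎

This is the weak learning condition of [GHK+23], with restrictions expressed as reweightings.

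## 6 A Learnable Class

We now replace the oracle by a public program. The labels will come from a pseudorandom function whose key is published under homomorphic encryption. A learner can compute with this key, but can only test whether the result equals a hidden random string, called a *lock*. The hypotheses will be shifted by a codeword that encodes the locks, while the labels will not depend on the locks at all. We show that any sufficiently spread correlation with a hypothesis lets the learner decode a lock.

### 6.1 A Code That Is Decoded in Stages

Fix integers $Q\ge2$, $R\ge1$ and $W=2^w$. Put
$$N=W^{10R},\qquad J=10R^2,\qquad\Lambda=2(w+1)^3,$$
and assume
$$W>4R^2,\qquad\Lambda^{2J}\le N. \tag{2}$$
For fixed $R$, this holds for all large $W$.

Let $\Sigma=\{0,1\}^w$, and let $\mathbb F$ be the field with $N$ elements. An *index* is a string $u\in\Sigma^J$, so there are $N^R$ indices. A *node* is a prefix $v$ of an index $u$, written $v\sqsubseteq u$. Padding $v$ with zeros to $Jw$ bits and cutting it into $R$ equal pieces gives field elements $v[1],\dots,v[R]$.

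For $c\in\mathbb R^{\mathbb Z_Q}$, let $|c|$ be its maximum norm, and let $c^{+e}$ be the cyclic shift $\xi\mapsto c[\xi+e]$. Given a table $T:\mathbb F\times\Sigma\to\mathbb Z_Q$ and a family $\mathbf c=(c_a)_{a\in\Sigma}$ of zero-sum vectors, define
$$\|\mathbf c\|=\Big(\sum_a|c_a|^2\Big)^{1/2},\qquad \operatorname{score}(\mathbf c,\sigma)=\Big|\sum_ac_a^{+T(\sigma,a)}\Big|.$$
Call $T$ *good* if, whenever $\|\mathbf c\|\le1$, fewer than $W$ symbols $\sigma\in\mathbb F$ have score at least $w$.

**Lemma 6.1.** *For fixed $Q$ and $R$, good tables exist for all large $W$.*

*Proof.* Choose $T$ uniformly. Fix $W$ distinct symbols $\sigma$, each with a sign $s_\sigma$ and a position $\xi_\sigma\in\mathbb Z_Q$. Consider the linear functional
$$\varphi(\mathbf c)=\sum_\sigma\sum_a s_\sigma\, c_a[\xi_\sigma+T(\sigma,a)].$$
For fixed $\mathbf c$ with $\|\mathbf c\|\le1$, the terms are independent and have mean zero, and the squares of their bounds sum to at most $W$. Hence $\Pr[\varphi(\mathbf c)\ge Ww/2]\le e^{-Ww^2/8}$.

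The unit ball has a $1/2$-net of size at most $5^{QW}$, and the maximum of $\varphi$ on the ball is at most twice its maximum on the net. If $T$ is not good, some such $\varphi$ reaches $Ww$ on the ball. This has probability at most $(2QN)^W5^{QW}e^{-Ww^2/8}$, which tends to zero because $\log N=O(w)$. ∎

A *stage* is a pair $(j,i)\in[J]\times[R]$, and stages are ordered lexicographically. Each stage has a polynomial $P_{j,i}$ over $\mathbb F$ of degree at most $W$ with zero constant term. Define
$$\sigma_j(v)=\sum_{i=1}^RP_{j,i}(v[i])\quad(v\in\Sigma^{j-1}),\qquad o(u)=\sum_{j=1}^JT\big(\sigma_j(u_{<j}),u_j\big)\in\mathbb Z_Q .$$
Let $o_{>j}(u)$ be the sum of the terms of $o(u)$ after the $j$-th.

The decoder for stage $(j,i)$ knows $T$ and the polynomials of *strictly later* stages. Its input is a sparse function $F$ from indices to zero-sum vectors in $\mathbb R^{\mathbb Z_Q}$. It also takes advice $\theta>0$, $\pi\in\mathbb F^{i-1}$ and $s\in\mathbb N$.

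**Decoder for stage $(j,i)$.**

1. For each $v\in\Sigma^{j-1}$ that is a prefix of an index in the support of $F$, form $\mathbf c_v=(c_{v,a})_a$, where $c_{v,a}=\sum_{u\sqsupseteq va}F(u)^{+o_{>j}(u)}$.
2. Let $\mathcal L=\{(v,\sigma):\ \|\mathbf c_v\|\le\theta/w,\ \operatorname{score}(\mathbf c_v,\sigma)\ge\theta\}$.
3. Map each $(v,\sigma)\in\mathcal L$ with $(v[1],\dots,v[i-1])=\pi$ to the point
$$\Big(v[i],\ \sigma-\sum_{i'>i}P_{j,i'}(v[i'])\Big)\in\mathbb F^2 .$$
Let $E_s$ be the set of points obtained at least $s$ times.
4. List all polynomials of degree at most $W$ that pass through more than $\sqrt{W|E_s|}$ points of $E_s$. Output them with their constant terms removed.

Step 4 takes deterministic time $\mathrm{poly}(N)$ by the Guruswami–Sudan algorithm [GS99], which allows distinct points to share a first coordinate.

**Lemma 6.2 (Decoding).** *Let $T$ be good. Suppose $\sum_u|F(u)|\le1$ and $\big|\sum_uF(u)[o(u)]\big|\ge\eta>0$. Then at least one of the following holds.*

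1. *Some index has $|F(u)|\ge\eta^2/N^2$.*
2. *For some stage $(j,i)$ and some advice, the decoder's output contains $P_{j,i}$. Moreover, $\mathcal L$ is nonempty, $\theta\ge\eta^2/N^2$, and $\theta$ is the absolute value of a sum of entries of $F$.*

*Proof.* We first find a depth at which the correlation spreads out. We then show that $\mathcal L$ contains many correct symbols at that depth, and finally decode a polynomial from them.

*Choosing the depth.* For a node $v$, let $G(v)=\big|\sum_{u\sqsupseteq v}F(u)^{+o(u)}\big|$. The root has $G\ge\eta$. Also $G(v)\le\sum_aG(va)$, and the values of $G$ at any one depth sum to at most $1$. Shifts preserve $|\cdot|$, and the first $j$ terms of $o(u)$ depend only on $u_{\le j}$. Therefore, for $v\in\Sigma^{j-1}$,
$$|c_{v,a}|=G(va),\qquad\operatorname{score}(\mathbf c_v,\sigma_j(v))=G(v). \tag{3}$$

Let $\psi(t)=\min\{t,\sqrt{Nt}\}$. This function is increasing, with $\psi(\kappa t)\ge\sqrt\kappa\,\psi(t)$ for $\kappa\ge1$ and $\psi(\kappa t)\ge\kappa\,\psi(t)$ for $\kappa\le1$. Define
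$$\Psi_j=\max_{\theta>0}\ \theta\cdot\psi\big(\#\{v\in\Sigma^j:G(v)\ge\theta\}\big).$$
Then $\Psi_0\ge\eta$. A maximizing $\theta$ is a value of $G$. Since the count is at most $1/\theta$, it satisfies $\theta\ge\Psi_j^2/N$.

If $\Psi_j\ge\Psi_{j-1}/\Lambda$ for all $j$, then $\Psi_J\ge\eta\Lambda^{-J}$, and (2) gives the first alternative. Otherwise take the first $j$ with
$$\Psi_j<\Psi_{j-1}/\Lambda. \tag{4}$$
Let $\theta$ attain $\Psi_{j-1}$, so that $\theta\ge\eta^2/N^2$ by (2). Let $U=\{v\in\Sigma^{j-1}:G(v)\ge\theta\}$ and $M=|U|$.

*Counting correct symbols.* We use the following fact. If $W$ nonnegative numbers sum to at least $S$, then for some $d\in\{1,2,4,\dots,W\}$, at least $d$ of them are at least $S/(d(w+1))$. To see this, sort the numbers in decreasing order and group their ranks dyadically. We now make three claims.

(a) *$M>N/W$.* Apply the fact to the numbers $G(va)$, for each $v\in U$. At least $M/(w+1)$ nodes share the same $d$, so
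$$\Psi_j\ge\frac{\theta}{d(w+1)}\,\psi\Big(\frac{dM}{w+1}\Big).$$
If $M\le N/W$, the right side equals $\theta M/(w+1)^2\ge\Psi_{j-1}/\Lambda$. This contradicts (4).

(b) *Fewer than half the nodes of $U$ have $\|\mathbf c_v\|>\theta/w$.* Otherwise apply the fact to the numbers $G(va)^2$ at those nodes. For some $d$,
$$\Psi_j\ge\frac{\theta}{w\sqrt{d(w+1)}}\,\psi\Big(\frac{dM}{2(w+1)}\Big)\ge\frac{\theta\,\psi(M)}{2w(w+1)^{3/2}}\ge\frac{\Psi_{j-1}}\Lambda ,$$
again contradicting (4).

(c) *$|\mathcal L|\le W^3M$.* By (3), every node appearing in $\mathcal L$ has a child with $G\ge\theta/W$. If there were $W^2M$ such nodes, we would have $\Psi_j\ge(\theta/W)\psi(W^2M)\ge\Psi_{j-1}$. Since $T$ is good, each node appears with fewer than $W$ symbols.

Call $(v,\sigma)\in\mathcal L$ *correct* if $\sigma=\sigma_j(v)$. By (3) and (b), there are at least $M/2$ correct pairs. By (a), this number is at least $W^{8R}$. By (c), it is at least $|\mathcal L|/(2W^3)$.

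*Decoding a polynomial.* For a correct pair with node $v$, let $n_i(v)$ count the correct pairs whose nodes agree with $v$ in their first $i$ field elements. Since $n_0(v)\ge W^{8R}$ and $n_R(v)=1$, some $i$ satisfies $n_i(v)\le n_{i-1}(v)/W^8$. Call the pair *$i$-light* in that case.

Fix an $i$ for which at least a $1/R$ fraction of the correct pairs are $i$-light. These pairs make up at least a $\rho=1/(2RW^3)$ fraction of $\mathcal L$. Group $\mathcal L$ by the prefix $\pi=(v[1],\dots,v[i-1])$. Some group, of size $M'>0$, contains at least $\rho M'$ pairs that are $i$-light. Use its prefix as advice.

Step 3 maps all correct pairs in this group onto the graph of $P_{j,i}+\beta$, where $\beta=\sum_{i'<i}P_{j,i'}(\pi_{i'})$ is a constant. Each point receives at most $s_0=\lfloor M'/W^8\rfloor$ pairs that are $i$-light. Let $a_s$ be the number of points of $E_s$ on this graph. Then
$$\sum_{s=1}^{s_0}a_s\ge\rho M',\qquad\sum_{s\ge1}|E_s|=M'.$$
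If $a_s\le\sqrt{W|E_s|}$ for every $s$, the Cauchy–Schwarz inequality gives
$$\rho M'\le\sqrt{Ws_0M'}\le M'W^{-7/2}.$$
This says $\sqrt W\le2R$, contrary to (2). So for some $s$, step 4 finds $P_{j,i}+\beta$ and outputs $P_{j,i}$. ∎

### 6.2 The Class

By *LWE* we mean hardness of Learning with Errors against polynomial-size circuits, with subexponential modulus-to-noise ratio. It yields the following primitives, which we use with security parameter $W$.

- **Pseudorandom functions** $\mathrm{PRF}_{\mathsf{key}}:\Sigma^J\to\mathbb Z_Q$.
- **Leveled homomorphic encryption** [GSW13]. For a depth bound $d$, this is a semantically secure public-key scheme in which any circuit of depth at most $d$ can be evaluated on encrypted inputs, without error, in time polynomial in $W$, $d$ and the circuit size. Keys, encryptions of bits (fresh or evaluated), and the decryption circuit have size $\mathrm{poly}(W,d)$.
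- **Lockable obfuscation** [GKW17, WZ17], with perfect correctness [GKVW20]. Given a circuit $C$, a lock and a message, it produces in polynomial time a program that outputs the message on every input that $C$ maps to the lock. Suppose the lock has at least $W$ bits and is uniform and independent of $C$, the message and any side information. Then the program is indistinguishable, even given all of these, from a simulated program that depends only on their lengths.

A *template* consists of integers $Q,r,K$, maps $B_k$ from $\mathbb Z_Q$ to a finite label set for $k\in[K]$, and maps
$$Z_{k,b}:\mathbb Z_Q\to\big([-1,1]\cap\tfrac1Q\mathbb Z\big)^r\qquad(b\text{ in the range of }B_k).$$
We require that **the average of $Z_{k,b}$ is a vector $\bar z_k$ that does not depend on $b$.** This is the balance condition.

Call $(R,W)$ *admissible* for a template if (2) holds and $W$ exceeds $KQ^2$, the length of the template, and a sufficiently large absolute constant.

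Given a template, admissible parameters and a good table $T$, choose a PRF key and the polynomials $P_{j,i}$ uniformly. For each stage, generate independent encryption keys $(\mathsf{pk}_{j,i},\mathsf{sk}_{j,i})$ with depth bound $N^{c_0}$, where $c_0$ is an absolute constant fixed below. Then form:

- a ciphertext $\mathsf{ct}_{j,i}$ under $\mathsf{pk}_{j,i}$, encrypting the PRF key and the polynomials of all strictly later stages;
- an obfuscation $O_{j,i}$ of bitwise decryption under $\mathsf{sk}_{j,i}$, whose lock is the list of the $W$ coefficients of $P_{j,i}$ and whose message is $\mathsf{sk}_{j,i}$.

The public string $\mathsf{pp}$ consists of the template, $R$, $W$, $T$, and all triples $(\mathsf{pk}_{j,i},\mathsf{ct}_{j,i},O_{j,i})$. A *valid point* is a string
$$x=(\mathsf{pp},k,e,e',u),\qquad k\in[K],\quad e,e'\in\mathbb Z_Q,\quad u\in\Sigma^J .$$
There are at most $N^{R+1}$ valid points. We pad them to a common length $n$ that does not depend on the random choices. Then $N\le n\le N^{c_1}$ for an absolute integer $c_1$. For valid $x$, define
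$$y(x)=B_k\big(e'+\mathrm{PRF}_{\mathsf{key}}(u)\big),\qquad\mathbf h(x)=Z_{k,y(x)}\big(e+o(u)\big). \tag{5}$$
Set $\mathbf h(x)=(1,\dots,1)$ on all other $n$-bit strings.

The class $\mathcal H^\star$ consists of the coordinates of all such $\mathbf h$, over all templates, admissible parameters, good tables and outcomes of the random choices. Each is computed by a circuit of size $\mathrm{poly}(n)$.

### 6.3 The Learner

**Theorem 6.3.** *$\mathcal H^\star$ is efficiently learnable.*

It is important that the learner's polynomial bounds do not depend on $R$ or on the template.

*Proof.* Suppose $|\mathbb E[t\,h(x)]|\ge\varepsilon$, where $h$ is coordinate $\iota$ of (5). Draw $m=\mathrm{poly}(n/\varepsilon)$ examples, and round each $t$ to $\pm1$ without bias.

We will list polynomially many candidate functions, each with a description of length $\mathrm{poly}(n)$ independent of $m$. By Hoeffding's inequality and a union bound, we may assume that the empirical correlations of $h$ and of all functions with such descriptions are accurate to within $\varepsilon^2/(100n^3)$. It therefore suffices to list one candidate with absolute empirical correlation at least $\varepsilon^2/(25n^3)$. The learner returns the best candidate with the appropriate sign. Below, "correlation" means absolute empirical correlation. That of $h$ is at least $4\varepsilon/5$.

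The list always includes the constant $1$ and the indicators of the sample points. If no sample point is valid, the constant suffices. Otherwise the correct $\mathsf{pp}$ occurs in the sample. The learner tries every $\mathsf{pp}$ that occurs and every coordinate, with a time limit on each attempt. So we may assume it knows $\mathsf{pp}$ and $\iota$.

Suppose first that $\varepsilon\le N^{-R-1}$. The function $h-1$ is bounded by $2$ and supported on at most $1/\varepsilon$ points. So either the constant has correlation at least $2\varepsilon/5$, or a point indicator has correlation at least $\varepsilon^2/5$. From now on assume $\varepsilon>N^{-R-1}$. Then $\log m=O(R\log N)$, so $m\le2^N$.

Add to the list the function $\bar h$ that equals $(\bar z_k)_\iota$ on valid points and $1$ elsewhere. If its correlation is at least $2\varepsilon/5$, we are done. Otherwise $h-\bar h$ has correlation at least $2\varepsilon/5$. Define
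$$F(u)[\xi]=\frac1{2m}\sum t\cdot\big(Z_{k,y(x)}(e+\xi)-\bar z_k\big)_\iota ,$$
where the sum is over examples $(x,t)$ with $x$ valid and of index $u$. **The balance condition makes every $F(u)$ zero-sum.** Also $\sum_u|F(u)|\le1$ and $|\sum_uF(u)[o(u)]|\ge\eta:=\varepsilon/5$. So Lemma 6.2 applies.

In its first alternative, some index has $|F(u)|\ge\eta^2/N^2$. At most $KQ^2\le N$ valid points have this index, so the indicator of one of them has correlation at least $\eta^2/N^3$, as required.

For the second alternative, the learner runs every decoder with every relevant advice. There are only $\mathrm{poly}(m,N)$ choices: $\theta\le1$ is a multiple of $1/(2mQ^2)$, the prefix $\pi$ comes from a sample point, and $s\le mN$.

The learner cannot compute $F$ in the clear. However, with the sample and advice hardwired, the decoder is a circuit whose input is exactly the plaintext of $\mathsf{ct}_{j,i}$. This circuit processes the examples in parallel, combines the results by iterated additions and comparisons, and runs step 4 on a table of $N^2$ bits. Its size is $\mathrm{poly}(m,N)$ and its depth is $\mathrm{poly}(N,\log m)$. Since $m\le2^N$, the depth is at most $N^{c_0}$ for an absolute constant, which fixes $c_0$.

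The learner evaluates this circuit homomorphically and passes each encrypted entry of the output list to $O_{j,i}$. By Lemma 6.2, for some stage one entry decrypts to the lock. The learner then receives $\mathsf{sk}_{j,i}$ and decrypts $\mathsf{ct}_{j,i}$, so it can compute $y(x)$ and $o_{>j}(u)$. For every stage it unlocks, it lists the functions
$$x\mapsto\tfrac12\,\mathbf 1[x\text{ valid},\ v\sqsubseteq u]\,\Big(Z_{k,y(x)}\big(e+o_{>j}(u)+T(\sigma,u_j)+\xi\big)-\bar z_k\Big)_\iota$$
for all sample prefixes $v\in\Sigma^{j-1}$, all $\sigma\in\mathbb F$ and all $\xi\in\mathbb Z_Q$. For given $(v,\sigma)$, the largest correlation over $\xi$ is exactly $\operatorname{score}(\mathbf c_v,\sigma)$. For a pair in $\mathcal L$, this is at least $\theta\ge\eta^2/N^2$. ∎

## 7 No Efficient Algorithm Improves on Multicalibration

*Proof of Theorem 1.1, part 3.* We turn a nearly worst multicalibrated predictor into a template, and then remove the locks one stage at a time.

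*The template.* Take a balanced mixture $\mu=\sum_k\lambda_k\nu_k$ of value at least $V_\ell(\mu)-\varepsilon/4$. We first make its components rational. A balanced distribution is specified by its label marginal and by conditional distributions of $z$ with equal means. Equality of means is a rational linear constraint. So each $\nu_k$ can be approximated arbitrarily well by a balanced $\nu_k'$ with the same support and rational probabilities.

Given $\delta>0$, sufficiently close approximations satisfy $(1-\delta)\sum_k\lambda_k\nu'_k\le\mu$ pointwise. The remainder is a combination of point masses, which are balanced. Since $L$ is continuous and nonnegative, we may therefore assume that all $\nu_k$ have rational probabilities and that
$$\mu=\sum_k\lambda_k\nu_k,\qquad\sum_k\lambda_kL(\nu_k)\ge V_\ell(\mu)-\varepsilon/2 .$$
For a suitable common denominator $Q$, there is then a template such that, on uniform inputs, $B_k$ has the label marginal of $\nu_k$ and $Z_{k,b}$ has the law of $z$ given $y=b$ under $\nu_k$.

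*The distribution.* Suppose the algorithm runs in time $n^C$ for an integer $C$. Fix $R=c_1C+1$ and let $W\to\infty$, choosing a good table for each large $W$. All sizes and running times are now polynomial in the security parameter $W$, and the number of stages is constant.

Generate $\mathsf{pp}$ as in Section 6.2. To draw an example, take $k\sim\lambda$ and independent uniform $e,e',u$, and label $x=(\mathsf{pp},k,e,e',u)$ by $y(x)$. Given $k$ and $u$, the two arguments in (5) are independent and uniform in $\mathbb Z_Q$. So for every outcome of the secrets, this distribution has profile exactly $\mu$ relative to $\mathcal H^\star$.

*Removing the locks.* Consider the experiment that generates $\mathsf{pp}$, runs the algorithm, and measures its loss on a fresh example. Labelled examples are generated from $\mathsf{pp}$ and the PRF key alone. Hence the polynomials enter the experiment only through $\mathsf{pp}$.

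Process the stages in increasing order, making two changes at stage $(j,i)$.

1. Replace $O_{j,i}$ by a simulated program. The polynomial $P_{j,i}$ was encrypted only at earlier stages, whose ciphertexts have already been replaced. So the lock is uniform and independent of the rest of the experiment, and security of the obfuscation applies.
2. Replace $\mathsf{ct}_{j,i}$ by an encryption of zeros. After the first change, $\mathsf{sk}_{j,i}$ is no longer used, so semantic security applies.

After the last stage, the PRF key is used only to label examples. We can therefore replace the PRF by a uniformly random function. Each of these changes alters the expected loss by a negligible amount.

In the final experiment, the test index occurs among the training indices with probability at most $n^C/N^R\le1/N$. When it does not, the test label, conditioned on everything the algorithm sees, has the label marginal of $\nu_k$. Every action then has conditional expected loss at least $L(\nu_k)$.

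The expected loss in the original experiment is therefore at least $V_\ell(\mu)-\varepsilon/2-o(1)$. For every large $W$, some outcome of the secrets and of $\mathsf{pp}$ gives expected loss at least $V_\ell(\mu)-\varepsilon$. ∎

**Remark 7.1.** The labels in this proof are deterministic functions of $x$, so the hard distribution need not be well specified. We do not know whether the bound $V^\circ_\ell$ of Theorem 5.1 holds for well-specified distributions against all efficient algorithms under LWE. It does when $y$ is a function of $z$ under $\mu$, because the two settings then coincide.

## 8 Competing With Constrained Classes

Fix a finite set $Z\subset[-1,1]^r$ of rational points and a rule $g$ from $Z$ to actions. Call $g$ *attainable* if, for every efficiently learnable $\mathcal H$ and every $\varepsilon>0$, some polynomial-time algorithm has expected loss at most
$$\mathbb E[\ell(g(\mathbf h(x)),y)]+\varepsilon$$
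on every distribution, for every $\mathbf h\in\mathcal H_n^r$ that takes values in $Z$ almost surely. Omniprediction [GKR+22] gives attainability when $\ell(g(z),b)$ is convex in $z$. The exact condition is as follows.

**Corollary 8.1 (Converse to omniprediction).** *Assume LWE. Let $\Phi_b$ be the convex envelope of $z\mapsto\ell(g(z),b)$ on $\operatorname{conv}Z$. Then $g$ is attainable if and only if $\Phi$ satisfies (1) on $\operatorname{conv}Z$. In that case multicalibration attains it.*

*Proof.* The envelopes are piecewise linear and lie below the loss of $g$. If (1) holds, apply Lemma 4.2, whose proof uses $\Phi$ only on $\operatorname{conv}Z$.

Suppose (1) fails at $(p,z)$. For each $b$, choose a distribution on $Z$ with mean $z$ under which $\ell(g(\cdot),b)$ has expectation $\Phi_b(z)$. Combining these with label marginal $p$ gives a balanced profile $\mu$ with
$$\mathbb E_\mu[\ell(g(z),y)]<L(p)\le V_\ell(\mu).$$
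Now apply part 3 of Theorem 1.1. ∎

For binary classification, the optimal guarantee has a closed form.

**Corollary 8.2.** *For labels $\pm1$ and classification error,*
$$V_\ell(\mu)=\tfrac12\,\inf_{A\text{ affine}}\ \mathbb E_\mu\big[(1-yA(z))_+\big].$$

*Proof.* Here $L(p)=\min\{p_+,p_-\}$, so (1) says that $\Phi_\pm\ge0$ and $\Phi_++\Phi_-\ge1$. The functions $\frac12(1\mp A)_+$ satisfy these conditions. Conversely, for any surrogate, the concave function $1-\Phi_+$ lies below the convex function $\Phi_-$. So some affine function $(1+A)/2$ lies between them, and then $\Phi_\pm\ge\frac12(1\mp A)_+$. The claim follows from Theorem 3.3. ∎

In particular, suppose $y=g(\mathbf h(x))$ for a fixed $g:Z\to\{\pm1\}$. If $g$ is a linear threshold function, the hinge loss is zero, and we recover classical boosting. Otherwise the convex hulls of $g^{-1}(1)$ and $g^{-1}(-1)$ meet, which gives a balanced profile with uniform labels. Under LWE, no polynomial-time algorithm can then guarantee error $1/2-\varepsilon$ over $\mathcal H^\star$. Weighted majority votes are thus the only combinations of hypotheses whose learnability follows from that of the class.
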